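\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses (H)}

\begin{document}

\title{Reachable Consensus Values in Balanced Nonlinear Multiagent Systems via a Generalised Convex Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
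\maketitle

\begin{abstract}
A first-order multiagent system with a positive distance-dependent kernel need not preserve its barycentre on balanced directed graphs. We determine where balanced time-varying graphs can take it. In the limit of many agents and with no bound on time, the reachable distributions are described exactly by a nonlinear analogue of the convex order. On the real line, we compute the resulting interval of consensus values for two classes of kernels. For the kernel $1/(1+r)$, its endpoints are exponential means of the initial positions. For kernels that are Lipschitz at the origin, we bound the drift of the barycentre and, under connectivity persistence, prove exponential variance decay, with constants depending on the initial diameter but not on the number of agents. For all other admissible kernels, every distribution in the initial convex hull is reachable.
\end{abstract}

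\section{Introduction}

Much is known about \emph{whether} a cooperative system with time-varying interactions reaches consensus. The classical criteria of Olfati-Saber and Murray \cite{Olfati2004} and Moreau \cite{Moreau2005} have been complemented by the cut-balance condition of Hendrickx and Tsitsiklis \cite{HT2013} and by several persistence conditions \cite{BF2021,BS2024,BCGR2024}. Less is known about \emph{where} consensus takes place, unless there is a conservation law. The barycentre is conserved in two standard cases: when the graphs are symmetric, and when they are balanced and the dynamics is linear.

The same two cases appear in the study of the variance. Its exponential decay is proved in \cite{BF2021} and \cite[Theorem 4.8]{BPS2022} for nonlinear systems on symmetric graphs, and in \cite[Theorem 4.11]{BPS2022} for linear systems on balanced graphs. Bonnet-Weill and Sigalotti \cite{BS2024} treat balanced graphs that are connected only on average. Their diameter estimate allows a nonlinear kernel, but their variance estimate is again proved for linear dynamics. When a nonlinear kernel is placed on balanced graphs, the effective weights are in general no longer balanced. They are still cut-balanced, so every trajectory converges by \cite{HT2013}, but this does not locate the limit within the initial convex hull. The passivity analysis of \cite{YZ2024} for nonlinear couplings on balanced graphs is likewise concerned with convergence.

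\medskip

We therefore ask what remains of average consensus for the system
\begin{equation}
\label{eq:sys}
\dot x_i(t)=\frac1N\sum_{j=1}^N a_{ij}(t)\,\phi(|x_i(t)-x_j(t)|)\,(x_j(t)-x_i(t)),\qquad x_i(t)\in\R^d,
\end{equation}
when the weights $a_{ij}(t)$ are balanced. \emph{Which consensus values, and more generally which distributions of the agents, can be produced by choosing the graphs?}

Theorem~\ref{thm:order} answers this question as $N\to+\infty$, in every dimension. We attach to the kernel a cone of functions $F$, called $\phi$-convex, for which $\sum_iF(x_i)$ never increases. We then show that these inequalities are the only obstructions to reachability. The main construction is a directed ring with one long edge and many short ones, which transfers agents from one cluster to another while displacing their barycentre.

Theorems~\ref{thm:exp} and~\ref{thm:CS} make the answer explicit when $d=1$. For $\phi(r)=1/(1+r)$, every consensus value $z$ satisfies
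\begin{equation}
\label{eq:intro}
-\frac12\log\bigg(\frac1N\sum_{i=1}^Ne^{-2x_i(0)}\bigg)\le z\le\frac12\log\bigg(\frac1N\sum_{i=1}^Ne^{2x_i(0)}\bigg),
\end{equation}
and the whole interval is attained in the limit of many agents. Thus, if a fraction $p$ of a large population sits at a distance $D$ from the rest, it can draw the consensus to within about $\frac12\log(1/p)$ of its own position, however large $D$ is. This happens although the graphs are balanced and the kernel discounts distant agents. For a second class of kernels, which includes Cucker--Smale kernels at small enough diameters, and for positive continuous initial densities, the endpoints are given by a scalar differential equation.

Theorem~\ref{thm:var} shows that the behaviour of $\phi$ at the origin decides whether balance gives any control that is uniform in $N$. If $\phi(r)-\phi(0)=O(r)$, then the variance and the drift of the barycentre are bounded by multiples of the initial variance. Moreover, the variance theorem of \cite{BS2024} holds for the nonlinear system, with explicit constants independent of $N$ and $d$. If this condition fails, an arbitrarily small fraction of a large population can bring everyone arbitrarily close to its own position.

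To our knowledge, the reachable set of \eqref{eq:sys} under balanced graphs has not been described before. For $\phi\equiv1$, our order is the convex order of Hardy, Littlewood and P\'olya \cite{HLP} and Strassen \cite{Strassen1965}, and our separation and envelope argument is modelled on that theory. Non-arithmetic means occur in \cite{Bauso2006,MXH2015} as invariants of protocols designed to compute them, whereas in \eqref{eq:intro} they are the extreme outcomes of a standard protocol. The construction behind Theorem~\ref{thm:CS} is inspired by the Perkins embedding \cite{Perkins1986} and the one-jump martingales of Hobson and Klimmek \cite{HK2012}. Our obstructions hold for every $N$. Our attainability statements are asymptotic: they use signals that depend on the initial datum, and they give no bound on the time required.

\medskip

Section~\ref{sec:prelim} introduces reachability and $\phi$-convexity, and Section~\ref{sec:order} proves that the second characterises the first. Section~\ref{sec:line} treats the real line, and Section~\ref{sec:var} contains the variance estimates.

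\section{Preliminaries}
\label{sec:prelim}

\subsection{Balanced dynamics and reachable distributions}

The following assumptions are in force in the whole article.

\begin{hyp}\hfill
\begin{enumerate}
\item[$(i)$] The weights $a_{ij}:\R_+\to[0,1]$ are measurable and satisfy $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for every $i$ and almost every $t$. We call such a family a \textnormal{balanced signal}.
\item[$(ii)$] The kernel $\phi:\R_+\to(0,+\infty)$ is continuous, $\phi(0)=1$, and $g(r):=r\phi(r)$ is locally Lipschitz.
\end{enumerate}
\end{hyp}

The normalisation $\phi(0)=1$ is a choice of time unit. Up to this choice, $(ii)$ covers all positive locally Lipschitz kernels, as well as kernels such as $1/(1+\sqrt r)$. The field $G(v):=\phi(|v|)v$ is locally Lipschitz on $\R^d$, and the convex hull of the agents is nonincreasing in time because all effective weights are nonnegative. Solutions are therefore global and unique, and they depend continuously on their initial data. We measure the nonlinearity of the kernel at short range by
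\begin{equation}
\label{eq:Lambda}
\Lambda:=2\limsup_{r\to0^+}\frac{|\phi(r)-1|}{r}\in[0,+\infty].
\end{equation}

For $\xb\in(\R^d)^N$, the barycentre, the variance and the Dirichlet form at time $t$ are
\[
\bar\xb:=\frac1N\sum_ix_i,\qquad
\Vc(\xb):=\frac1N\sum_i|x_i-\bar\xb|^2,\qquad
\Ec_t(\xb):=\frac1{2N^2}\sum_{i,j}a_{ij}(t)|x_i-x_j|^2.
\]

\begin{Def}[Connectivity persistence \cite{BS2024}]
For $\tau>0$ and $\mu\in(0,1]$, a balanced signal belongs to $\Gc_{\lambda_2}(\tau,\mu)$ if its average over each window of length $\tau$ has algebraic connectivity at least $\mu$, that is,
\begin{equation}
\label{eq:PE}
\frac1\tau\int_t^{t+\tau}\Ec_s(\xb)\dd s\ge\mu\Vc(\xb)\qquad\text{for all $t\ge0$ and $\xb\in(\R^d)^N$.}
\end{equation}
\end{Def}

Let $\Pc_c(\R^d)$ be the set of compactly supported probability measures, and let $\varrho[\xb]:=\frac1N\sum_i\delta_{x_i}$. An \emph{approximation} of $\rho\in\Pc_c(\R^d)$ is a sequence of configurations $\xb^n\in(\R^d)^{N_n}$, with all agents in one fixed ball, such that $N_n\to+\infty$ and $\varrho[\xb^n]\to\rho$ weakly.

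\begin{Def}[Reachability]
Given $\rho,\nu\in\Pc_c(\R^d)$, we write $\rho\reach\nu$ if, for every approximation $(\xb^n)$ of $\rho$, there are balanced signals and times $T_n\ge0$ such that the solutions of \eqref{eq:sys} starting from $\xb^n$ satisfy $\varrho[\xb^n(T_n)]\to\nu$ weakly.
\end{Def}

We extend this relation by normalisation to compactly supported nonnegative measures of equal finite mass, with the convention $0\reach0$.

\subsection{A notion of convexity adapted to the kernel}

For $x,y\in\R^d$, let $\Phi_t(x,y)$ be the value at time $t$ of the solution of $\dot w=G(y-w)$ with $w(0)=x$. If $x\ne y$, this is the point $z$ of the segment $[x,y)$ determined by
\begin{equation}
\label{eq:time}
t=\int_{|y-z|}^{|y-x|}\frac{\mathrm{d}s}{g(s)}.
\end{equation}

\begin{Def}[$\phi$-convex functions]
A lower semicontinuous convex function $F:\R^d\to(-\infty,+\infty]$ is \textnormal{$\phi$-convex} if
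\begin{equation}
\label{eq:phiconv}
F(\Phi_t(x,y))\le e^{-t}F(x)+(1-e^{-t})F(y)\qquad\text{for all $x,y\in\R^d$ and $t>0$.}
\end{equation}
\end{Def}

For $\phi\equiv1$, inequality \eqref{eq:phiconv} is ordinary convexity. For any kernel, the function equal to $0$ on a closed convex set and to $+\infty$ elsewhere is $\phi$-convex. By \eqref{eq:time}, the notion is invariant under isometries and under restriction to affine subspaces. We write $\dom F:=\{F<+\infty\}$.

\begin{prop}[Differential form and regularisation]
\label{prop:diff}
Consider the inequality
\begin{equation}
\label{eq:diff}
\langle\nabla F(x),G(y-x)\rangle\le F(y)-F(x).
\end{equation}
\begin{enumerate}
\item[$(a)$] A $\phi$-convex function satisfies \eqref{eq:diff} for every point of differentiability $x$ and every $y$.
\item[$(b)$] Let $F$ be convex and $C^1$ on a closed convex set $\Omega$, and equal to $+\infty$ elsewhere. If \eqref{eq:diff} holds for $x,y\in\Omega$, then $F$ is $\phi$-convex.
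\item[$(c)$] If $F$ is $\phi$-convex and $K$ is a compact subset of the interior of $\dom F$, then $F$ is a uniform limit on $K$ of $\phi$-convex functions that are smooth near $K$.
\end{enumerate}
\end{prop}

\begin{proof}
For $(a)$, subtract $F(x)$ in \eqref{eq:phiconv}, divide by $t$ and let $t\to0$. For $(b)$, integrate the inequality $\frac{\mathrm d}{\mathrm dt}F(\Phi_t(x,y))\le F(y)-F(\Phi_t(x,y))$. For $(c)$, convolve $F$ with a nonnegative mollifier of small support. The result is an average of translates of $F$, so it is convex and satisfies \eqref{eq:phiconv}. It is lower semicontinuous by Fatou's lemma. Smoothness and uniform convergence follow from the continuity of $F$ near $K$.
\end{proof}

\section{Reachable distributions for balanced topologies}
\label{sec:order}

This section is devoted to our main result.

\begin{thm}[Characterisation of reachable distributions]
\label{thm:order}
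Assume \textnormal{(H)} and let $\rho,\nu\in\Pc_c(\R^d)$. Then $\rho\reach\nu$ if and only if
\begin{equation}
\label{eq:order}
\int F\dd\nu\le\int F\dd\rho\qquad\text{for every $\phi$-convex function $F$.}
\end{equation}
\end{thm}

To describe consensus values, we introduce the compact convex set
\[
\Cc(\rho):=\Big\{z\in\R^d\ :\ F(z)\le\textstyle\int F\dd\rho\ \text{ for every $\phi$-convex $F$}\Big\}.
\]

\begin{cor}[Characterisation of consensus values]
\label{cor:cons}
Assume \textnormal{(H)}.
\begin{enumerate}
\item[$(a)$] For any $N$, if all agents of a solution of \eqref{eq:sys} converge to $z$, then $z\in\Cc(\varrho[\xb(0)])$.
\item[$(b)$] A point $z$ belongs to $\Cc(\rho)$ if and only if every approximation of $\rho$ can be driven by balanced signals to consensus values $z_n\to z$. For any given $\mu\in(0,1)$, these signals can be chosen in $\Gc_{\lambda_2}(\tau_n,\mu)$ for suitable $\tau_n>0$.
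\end{enumerate}
\end{cor}

The necessity of \eqref{eq:order} comes from the following lemma.

\begin{lem}[Common Lyapunov functions]
\label{lem:mono}
If $F$ is $\phi$-convex, then $t\mapsto\sum_iF(x_i(t))$ is nonincreasing along every solution of \eqref{eq:sys}.
\end{lem}

\begin{proof}
It suffices to compare the times $0$ and $t$, assuming that all $x_i(0)$ lie in $\dom F$. After restricting to the affine hull of $\dom F$, we may suppose that $\dom F$ has an interior point $w$.

Suppose first that the convex hull $K$ of the initial positions lies in the interior of $\dom F$. By Proposition~\ref{prop:diff}$(c)$, we may take $F$ smooth near $K$. Then \eqref{eq:diff} and balance give
\[
\frac{\mathrm d}{\mathrm dt}\sum_iF(x_i)\le\frac1N\sum_{i,j}a_{ij}\big(F(x_j)-F(x_i)\big)=0.
\]
In general, apply this to the solution $\xb^\eps$ starting from the interior points $(1-\eps)x_i(0)+\eps w$. By convexity,
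\[
\sum_iF(x_i^\eps(t))\le(1-\eps)\sum_iF(x_i(0))+\eps NF(w).
\]
Letting $\eps\to0$, we conclude by continuous dependence and lower semicontinuity.
\end{proof}

For the converse, we first record how steering strategies can be combined.

\begin{lem}[Elementary operations]
\label{lem:ops}
The relation $\reach$ is reflexive and transitive, and it has the following properties.
\begin{enumerate}
\item[$(a)$] The set $\{\nu:\rho\reach\nu\}$ is weakly closed, and its elements are supported in $\co\supp\rho$.
\item[$(b)$] If $\rho_1\reach\nu_1$ and $\rho_2\reach\nu_2$, then $\rho_1+\rho_2\reach\nu_1+\nu_2$.
\item[$(c)$] Every measure reaches the point mass of equal total mass located at its barycentre.
\item[$(d)$] If $(q_1,\dots,q_k)$ solves \eqref{eq:sys} with $k$ agents, then $\sum_j\delta_{q_j(0)}\reach\sum_j\delta_{q_j(s)}$ for all $s\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Reflexivity is obtained with $T_n=0$, and transitivity by concatenating signals.

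$(a)$ The claim on supports follows from using an approximation with agents in $\supp\rho$. For a given approximation, let $e_n(\nu)$ be the $1$-Wasserstein distance from $\nu$ to the set of empirical measures reachable from $\xb^n$. The functions $e_n$ are $1$-Lipschitz, so the condition $e_n(\nu)\to0$ is closed in $\nu$.

$(b)$ Normalise $\rho:=\rho_1+\rho_2$ and take an approximation of it. Partition a ball containing all agents into finitely many cells of diameter at most $\eps$ with $\rho$-negligible boundaries. In each cell $B$ with $\rho(B)>0$, assign a fraction $\rho_1(B)/\rho(B)$ of the agents, up to rounding, to a first group. The other agents form a second group. If $\eps\to0$ slowly enough with $n$, the measures $N_n^{-1}\sum\delta_{x_i^n}$ of the two groups converge to $\rho_1$ and $\rho_2$. Now steer one group after the other, setting all weights that involve the idle group to zero. The change in the prefactor $1/N$ is compensated by rescaling time.

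$(c)$ Take $a_{ij}\equiv1$. The barycentre is constant because $G$ is odd. Moreover $\frac{\mathrm d}{\mathrm dt}\Vc\le-2c\Vc$, where $c>0$ is a lower bound for $\phi$ along the solution.

$(d)$ In an approximation of $\frac1k\sum_j\delta_{q_j(0)}$, all but $o(N_n)$ agents can be arranged in disjoint $k$-tuples that are uniformly within $o(1)$ of $(q_1(0),\dots,q_k(0))$. Run the given signal, rescaled in time, on each tuple, and use continuous dependence.
\end{proof}

The next lemma is the main construction. It shows that two clusters can be merged at the point appearing in \eqref{eq:phiconv}, which in general differs from their barycentre.

\begin{lem}[Merging two clusters along a directed ring]
\label{lem:ring}
For all $x,y\in\R^d$ and $t>0$,
\[
e^{-t}\delta_x+(1-e^{-t})\delta_y\reach\delta_{\Phi_t(x,y)}.
\]
\end{lem}

\begin{proof}
We may assume $r:=|y-x|>0$. For $n\ge3$, set $h:=r/n$ and $p_j:=x+\frac jn(y-x)$ for $0\le j\le n$. We abbreviate $\delta_{p_j}$ as $\delta_j$.

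\paragraph*{Step 1 -- Advancing by one grid point}
We claim that
\begin{equation}
\label{eq:onestep}
b\,\delta_0+\delta_n\reach(b+1)\,\delta_1,\qquad\text{where}\quad b:=1+\frac{g((n-2)h)}{g(h)}.
\end{equation}
Let $\sigma:=(b+1)\delta_1-b\delta_0-\delta_n$. Consider $n-1$ agents starting from $q_j(0)=p_j$, $1\le j\le n-1$, and following
\[
\dot q_1=G(q_{n-1}-q_1),\qquad\dot q_j=G(q_{j-1}-q_j)\quad(2\le j\le n-1).
\]
Up to a rescaling of time, this is \eqref{eq:sys} on a directed ring, which is balanced. After a short time $s$, agent $1$ has moved a distance $hu_1$ towards $y$, and each agent $j\ge2$ has moved a distance $hu_j$ towards $x$, where
\[
u_1=(b-1)s\phi(h)+o(s),\qquad u_j=s\phi(h)+o(s).
\]
The barycentre of $\delta_{q_1(s)}+u_1\delta_0$ is $p_1$. For $j\ge2$, that of $\delta_{q_j(s)}+u_j\delta_{j+1}$ is $p_j$. That of $s\phi(h)(\delta_0+\delta_2)$ is $p_1$.

Let $m$ be a measure on the grid with mass at least $2\kappa>0$ at each grid point. Run the ring on a mass $\kappa$ taken from each of $p_1,\dots,p_{n-1}$. Then merge $\kappa$ times each of the measures just listed at its barycentre. Enough mass is available once $s$ is small, independently of $m$ and $\kappa$. Lemma~\ref{lem:ops} gives $m\reach m+\kappa\sigma_s$, where
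\[
\sigma_s:=u_1(\delta_1-\delta_0)+\sum_{j=2}^{n-1}u_j(\delta_j-\delta_{j+1})+s\phi(h)(2\delta_1-\delta_0-\delta_2)=s\phi(h)\sigma+o(s).
\]
The last equality holds because the middle sum telescopes to first order.

Now let $\theta>0$, and suppose that $m$ and $m+\theta\sigma$ both have mass at least $3\kappa$ at each grid point. Repeat the above operation $\lfloor\theta/(\kappa s\phi(h))\rfloor$ times. This is allowed for small $s$, since all the intermediate measures are within $o(1)$ of the segment from $m$ to $m+\theta\sigma$. Letting $s\to0$, we obtain $m\reach m+\theta\sigma$ from Lemma~\ref{lem:ops}$(a)$.

It remains to populate the grid. For small $\eps>0$, Lemma~\ref{lem:ops}$(b)$ and $(c)$ give
\[
b\delta_0+\delta_n\reach m_\eps:=b\delta_0+\delta_n+\eps\sum_{j=1}^{n-1}\Big(\delta_j-\big(1-\tfrac jn\big)\delta_0-\tfrac jn\delta_n\Big).
\]
Fix $\theta\in(0,1)$. When $\eps$ is small, both $m_\eps$ and $m_\eps+\theta\sigma$ have positive mass at every grid point, so $b\delta_0+\delta_n\reach m_\eps+\theta\sigma$. Letting $\eps\to0$ and then $\theta\to1$ proves \eqref{eq:onestep}.

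\paragraph*{Step 2 -- Refining the grid}
Set $z:=\Phi_t(x,y)$, $r':=|y-z|\in(0,r)$ and $k_n:=\lfloor(r-r')/h\rfloor$, so that $p_{k_n}\to z$. For large $n$, Step 1 applies to each pair $(p_{k-1},y)$ with $1\le k\le k_n$, with the same mesh $h$ and the coefficient
\[
b_k=1+\frac{g(r-(k+1)h)}{g(h)}.
\]
The $k$-th application moves a cluster from $p_{k-1}$ to $p_k$ and multiplies its mass by $1+1/b_k$, the additional mass being taken from $y$. Hence
\[
\delta_x+(\Pi_n-1)\delta_y\reach\Pi_n\delta_{p_{k_n}},\qquad\Pi_n:=\prod_{k=1}^{k_n}\Big(1+\frac1{b_k}\Big).
\]
Since $g(h)/h\to1$, we have $1/b_k=(1+o(1))\,h/g(r-kh)$ uniformly in $k\le k_n$. Thus $\log\Pi_n\to\int_{r'}^r\mathrm ds/g(s)$, which equals $t$ by \eqref{eq:time}.

Fix $w\in(0,e^{-t})$. For large $n$ we have $w(\Pi_n-1)\le1-e^{-t}$. We may therefore apply the last relation, multiplied by $w$, to a part of $e^{-t}\delta_x+(1-e^{-t})\delta_y$ and leave the rest idle. Letting $n\to+\infty$ and then $w\to e^{-t}$, we conclude by Lemma~\ref{lem:ops}$(a)$.
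\end{proof}

A duality argument now shows that no other operation is needed.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Suppose that $\rho\reach\nu$, and let $F$ be $\phi$-convex with $\int F\dd\rho<+\infty$. By the strong law of large numbers, independent samples from $\rho$ almost surely form an approximation for which $\int F\dd\varrho[\xb^n]\to\int F\dd\rho$. Steer one such approximation to $\nu$. Lower semicontinuity and Lemma~\ref{lem:mono} give
\[
\int F\dd\nu\le\liminf_{n\to+\infty}\int F\dd\varrho[\xb^n(T_n)]\le\int F\dd\rho.
\]

Conversely, assume \eqref{eq:order} and suppose that $\nu$ is not reachable from $\rho$. Let $K:=\co\supp\rho$. Testing \eqref{eq:order} with the function equal to $0$ on $K$ and to $+\infty$ elsewhere shows that $\supp\nu\subset K$. By Lemma~\ref{lem:ops}, the measures reachable from $\rho$ form a closed convex set of probability measures on $K$. The Hahn--Banach theorem thus provides $\psi\in C^0(K)$ such that
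\begin{equation}
\label{eq:sep}
\int\psi\dd\nu>0\ge\int\psi\dd\nu'\qquad\text{whenever }\rho\reach\nu'.
\end{equation}
We shall construct a $\phi$-convex function $F$ with $F\ge\psi$ on $K$ and $\int F\dd\rho\le0$.

\paragraph*{Step 1 -- Envelopes over finite sets}
Partition $K$ into finitely many Borel cells of diameter at most $1/n$. Let $\pi_n$ send each cell of positive mass to its barycentre with respect to $\rho$, and let $\rho_n$ be the image of $\rho$ under $\pi_n$. Then $\rho\reach\rho_n$, the set $S_n:=\supp\rho_n\subset K$ is finite, and $|\pi_n(x)-x|\le1/n$ for $\rho$-almost every $x$.

For a nonnegative measure $m$ on $S_n$, let
\[
U(m):=\sup\Big\{\textstyle\int\psi\dd\nu'\ :\ m\reach\nu'\Big\}.
\]
This function is finite, positively homogeneous and superadditive, hence concave. By transitivity and \eqref{eq:sep}, $U(\rho_n)\le0$. As $\rho_n$ is an interior point of the orthant $\R_+^{S_n}$, the function $U$ has a supergradient $\xi:S_n\to\R$ there. By homogeneity, $U(m)\le\int\xi\dd m$ for all $m$, with equality at $m=\rho_n$. Define
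\[
F_n(z):=\inf\Big\{\textstyle\int\xi\dd m\ :\ \text{$m$ is a probability measure on $S_n$ and $m\reach\delta_z$}\Big\},
\]
with $\inf\emptyset=+\infty$. Then $F_n=+\infty$ outside $K$, and $F_n\ge\psi$ on $K$ by the definition of $U$. Reflexivity gives $F_n\le\xi$ on $S_n$, so that $\int F_n\dd\rho_n\le0$.

If $m\reach\delta_x$ and $m'\reach\delta_y$, then $e^{-t}m+(1-e^{-t})m'$ reaches $e^{-t}\delta_x+(1-e^{-t})\delta_y$. It therefore reaches the point mass at $e^{-t}x+(1-e^{-t})y$ by Lemma~\ref{lem:ops}$(c)$, and the point mass at $\Phi_t(x,y)$ by Lemma~\ref{lem:ring}. Consequently, $F_n$ is convex and satisfies \eqref{eq:phiconv}.

\paragraph*{Step 2 -- Passage to the limit}
Every sequence of extended real-valued functions on $\R^d$ has a $\Gamma$-convergent subsequence \cite[Chapter 8]{DalMaso}. Along such a subsequence, there is a lower semicontinuous function $F$ with two properties. First, $F(x)\le\liminf F_n(x_n)$ whenever $x_n\to x$. Second, each $x$ is the limit of a \emph{recovery sequence} $(x_n)$, for which $F_n(x_n)\to F(x)$.

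Recovery sequences show that $F=+\infty$ outside $K$ and that $F\ge\psi$ on $K$. Taking recovery sequences for $x$ and $y$, and using the continuity of $\Phi_t$, we get
\[
F(\Phi_t(x,y))\le\liminf_{n\to+\infty}F_n(\Phi_t(x_n,y_n))\le e^{-t}F(x)+(1-e^{-t})F(y).
\]
The same argument gives convexity, so $F$ is $\phi$-convex. Since $F_n\ge\min_K\psi$, Fatou's lemma yields
\[
\int F\dd\rho\le\int\liminf_{n\to+\infty}F_n\circ\pi_n\dd\rho\le\liminf_{n\to+\infty}\int F_n\dd\rho_n\le0.
\]
Hence $0<\int\psi\dd\nu\le\int F\dd\nu\le\int F\dd\rho\le0$, which is absurd.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Item $(a)$ follows from Lemma~\ref{lem:mono} and lower semicontinuity. For $(b)$, Theorem~\ref{thm:order} says that $z\in\Cc(\rho)$ if and only if $\rho\reach\delta_z$. The latter clearly holds if every approximation admits consensus values tending to $z$. Conversely, steer an approximation towards $\delta_z$ until time $T_n$, and use $a_{ij}\equiv1$ afterwards. The agents then converge to $\bar\xb^n(T_n)$, which tends to $z$. If $(1-\mu)\tau_n\ge T_n$, every weight has average at least $\mu$ on every window of length $\tau_n$, and \eqref{eq:PE} follows.
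\end{proof}

\section{Explicit consensus values on the real line}
\label{sec:line}

When $d=1$, the set $\Cc(\rho)$ is a compact interval. We compute it in two regimes. Its endpoints are determined by short-range interactions in the first, and by long-range interactions in the second.

\subsection{Kernels leading to exponential means}

For $\lambda\ne0$, let $M_\lambda(\rho):=\frac1\lambda\log\int e^{\lambda x}\dd\rho(x)$.

\begin{thm}[Exponential means as extreme consensus values]
\label{thm:exp}
Assume \textnormal{(H)} and $0<\Lambda<+\infty$, and let $\rho\in\Pc_c(\R)$. Then
\[
\Cc(\rho)\supset[M_{-\Lambda}(\rho),M_\Lambda(\rho)].
\]
Equality holds if, for all $r$ between $0$ and the diameter of $\supp\rho$,
\begin{equation}
\label{eq:sandwich}
\frac{1-e^{-\Lambda r}}\Lambda\le g(r)\le\frac{e^{\Lambda r}-1}\Lambda.
\end{equation}
For $\phi(r)=(1+r)^{-\beta}$ with $\beta\in(0,1]$, one has $\Lambda=2\beta$ and \eqref{eq:sandwich} holds for all $r\ge0$.
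\end{thm}

Together with Corollary~\ref{cor:cons}, this gives \eqref{eq:intro} and its sharpness. The proof rests on testing \eqref{eq:diff} at nearby points.

\begin{lem}[Short-range constraint]
\label{lem:local}
If $F$ is $\phi$-convex on $\R$ and smooth near $x$, then $F''(x)\ge\lambda|F'(x)|$ for every finite $\lambda\in[0,\Lambda]$.
\end{lem}

\begin{proof}
Taking $y=x\pm r$ in \eqref{eq:diff} gives $\pm F'(x)\,r\,(\phi(r)-1)\le\frac12F''(x)r^2+o(r^2)$. Divide by $r^2$ and use \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $F$ be $\phi$-convex with $\int F\dd\rho<+\infty$, and let $\lambda=\pm\Lambda$. Where $F$ is smooth, the function $u\mapsto F(\lambda^{-1}\log u)$ has second derivative $(F''-\lambda F')/(\lambda u)^2$, which is nonnegative by Lemma~\ref{lem:local}. By Proposition~\ref{prop:diff}$(c)$, this function is always convex in the interior of its domain. It is convex on its whole domain, because a lower semicontinuous convex function of one variable is continuous on its domain. Jensen's inequality gives $F(M_\lambda(\rho))\le\int F\dd\rho$. Thus the interval $\Cc(\rho)$ contains $M_{\pm\Lambda}(\rho)$.

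Condition \eqref{eq:sandwich} is exactly \eqref{eq:diff} for the functions $e^{\pm\Lambda x}$ on $\co\supp\rho$. Extended by $+\infty$, these functions are then $\phi$-convex, which gives the reverse inclusion.

Finally, let $\phi(r)=(1+r)^{-\beta}$, so that $\Lambda=2|\phi'(0)|=2\beta$. The upper bound in \eqref{eq:sandwich} follows from $g(r)\le r$. For the lower bound, set $s:=\beta r$. Bernoulli's inequality gives $\beta g(r)\ge s/(1+s)$. This is at least $(1-e^{-2s})/2$, because $e^{-2s}\ge(1-s)/(1+s)$ for $s\ge0$.
\end{proof}

\subsection{Kernels of Cucker--Smale type}

Smooth even kernels have $\Lambda=0$, so Theorem~\ref{thm:exp} does not apply to them. We now assume that, for some $D>0$,
\begin{equation}
\label{eq:logconc}
g\in C^2([0,D]),\qquad g'>0,\qquad\ell:=-g''/g'\ \text{ is nonnegative and nondecreasing on $[0,D]$.}
\end{equation}
This holds for $\phi(r)=(1+r^2)^{-\beta}$ when $\beta\ge1$ and $D<(2\beta-1)^{-1/2}$, since then
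\[
\ell(r)=\frac{2(\beta+1)r}{1+r^2}+\frac{2(2\beta-1)r}{1-(2\beta-1)r^2}.
\]

Let $\rho$ be supported on an interval $[x_-,x_+]$ of length at most $D$, on which it has a positive continuous density $\omega$. Picture a cluster that starts at $x_+$ and moves downwards. It absorbs the agents that it meets, and it also absorbs the lowest remaining agents through the ring of Lemma~\ref{lem:ring}. When the cluster is at $x$, let $m(x)$ be its mass and $f(x)$ the position of the lowest agent. This picture suggests the equation
\begin{equation}
\label{eq:f}
\omega(f(x))f'(x)=-\frac{m(x)}{g(x-f(x))},\qquad m(x):=1-\rho([f(x),x]),\qquad f(x_+)=x_-.
\end{equation}
In the unknown $q:=\rho([x_-,f])$, it reads $q'=-(q+\rho([x,x_+]))/g(x-Q(q))$, where the quantile function $Q$ of $\rho$ is Lipschitz. It thus has a unique solution for decreasing $x$, as long as $f(x)<x$. Since $f'<0$ for $x<x_+$, the graph of $f$ meets the diagonal at a point $z\in(x_-,x_+)$. The map $f$ is a decreasing homeomorphism from $[z,x_+]$ onto $[x_-,z]$, of class $C^1$ on $(z,x_+)$.

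\begin{thm}[Extreme consensus values for log-concave $g'$]
\label{thm:CS}
Assume \textnormal{(H)} and \eqref{eq:logconc}. Let $\rho$ be supported on an interval of length at most $D$, with a positive continuous density there. Then $\max\Cc(\rho)$ is the point $z$ at which the solution of \eqref{eq:f} meets the diagonal. The value $\min\Cc(\rho)$ is obtained by reflection.
\end{thm}

Optimality is certified by a $\phi$-convex function for which \eqref{eq:diff} is an equality along the graph of $f$. We write $r(x):=x-f(x)$.

\begin{lem}[An extremal $\phi$-convex function]
\label{lem:extremal}
There is a $\phi$-convex function $F$ with domain $[x_-,x_+]$, of class $C^1$ and strictly increasing there, such that $F'(x)g(r(x))=F(x)-F(f(x))$ for all $x\in[z,x_+]$.
\end{lem}

\begin{proof}
Since $g(0)=0$ and $g'(0)=1$, the function
\[
k(s):=\frac{1-g'(s)}{g(s)}=\frac{\int_0^s\ell\,g'}{\int_0^sg'},\qquad k(0):=\ell(0),
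\]
is continuous and nondecreasing, and $0\le k\le\ell$. Define a positive continuous function $P$ on $[x_-,x_+]$ by
\[
P(x):=\exp\int_z^xk(r(s))\dd s,\qquad P(f(x)):=P(x)g'(r(x))\qquad\text{for }x\in[z,x_+].
\]
Let $F$ be a primitive of $P$, extended by $+\infty$, and set $E(x,y):=P(x)g(x-y)-F(x)+F(y)$ for $y\le x$. On $(z,x_+)$, we have
\[
\frac{\mathrm d}{\mathrm dx}E(x,f(x))=P(x)\Big(k(r)g(r)+g'(r)(1-f')-1+g'(r)f'\Big)=0.
\]
As $E(z,z)=0$, this proves the stated identity. We next show that $E\ge0$.

Suppose first that $x\ge z$. Then
\[
\partial_xE(x,y)=P(x)g(x-y)\big(k(x-f(x))-k(x-y)\big),
\]
which is nonnegative when $f(x)\le y$ and nonpositive when $f(x)\ge y$. If $y\ge z$, it follows that $E(x,y)\ge E(y,y)=0$. If $y<z$, it follows that $E(\cdot,y)$ attains its minimum over $[z,x_+]$ at $f^{-1}(y)$, where it vanishes.

Suppose now that $x\le z$. At a point $w=f(s)\in(x_-,z)$, differentiating the definition of $P$ gives
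\[
(\log P)'(w)=\ell(r(s))+\frac{\ell(r(s))-k(r(s))}{|f'(s)|}\ge\ell(r(s))\ge\ell(z-w).
\]
For $v\le x$, we deduce that $\log P(x)-\log P(v)\ge\int_v^x\ell(x-w)\dd w=-\log g'(x-v)$. That is, $P(v)\le P(x)g'(x-v)$. Integrating over $v\in[y,x]$ yields $E(x,y)\ge0$.

We have proved \eqref{eq:diff} for $y\le x$. The formulas above also show that $P$ is nondecreasing, so $F$ is convex. Since $g(s)\le s$ and $P>0$, convexity implies \eqref{eq:diff} for $y>x$. Proposition~\ref{prop:diff}$(b)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CS}]
Let $H$ be $\phi$-convex with $\int H\dd\rho<+\infty$. Then $H$ is locally Lipschitz and Lebesgue integrable on $(x_-,x_+)$. The function
\[
\Psi(x):=m(x)H(x)+\int_{f(x)}^xH\dd\rho
\]
is continuous on $[z,x_+)$ and locally Lipschitz on $(z,x_+)$, and $\Psi(z)=H(z)$. From \eqref{eq:f} we get $m'=-\omega-m/g(r)$. Hence, for almost every $x$,
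\[
\Psi'(x)=\frac{m(x)}{g(r(x))}\Big(H'(x)g(r(x))-H(x)+H(f(x))\Big)\ge0,
\]
by \eqref{eq:diff} with $y=f(x)$. Since $m(x)=O(x_+-x)$ and $H$ is integrable, the product $mH$ tends to $0$ along some sequence converging to $x_+$. Along this sequence, $\Psi$ tends to $\int H\dd\rho$. Therefore $H(z)\le\int H\dd\rho$, which proves that $z\in\Cc(\rho)$.

For the function $F$ of Lemma~\ref{lem:extremal}, the same computation gives $\Psi'=0$, so $F(z)=\int F\dd\rho$. Every $z'\in\Cc(\rho)$ thus satisfies $F(z')\le F(z)$, and hence $z'\le z$.
\end{proof}

\section{Uniform variance estimates and regularity of the kernel}
\label{sec:var}

We return to arbitrary dimension, and determine for which kernels the variance and the barycentre obey bounds that are uniform in $N$. If $\Lambda<+\infty$, then for each $D>0$ there are positive constants $c,C,L$ such that
\begin{equation}
\label{eq:consts}
c\le\phi(r)\le C\qquad\text{and}\qquad|\phi(r)-1|\le Lr\qquad\text{for }r\in[0,D].
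\end{equation}

\begin{thm}[Dichotomy for balanced nonlinear dynamics]
\label{thm:var}
Assume \textnormal{(H)}.
\begin{enumerate}
\item[$(a)$] Suppose that $\Lambda<+\infty$. Let $D,c,C,L$ satisfy \eqref{eq:consts}, and set $\alpha:=\exp(2L^2D^2/c)$. For all $N$ and $d$, every solution of \eqref{eq:sys} with initial diameter at most $D$ satisfies, for all $t\ge0$,
\begin{equation}
\label{eq:bounds}
\Vc(\xb(t))\le\alpha\Vc(\xb(0)),\qquad|\bar\xb(t)-\bar\xb(0)|\le\frac{2L\alpha}c\,\Vc(\xb(0)).
\end{equation}
If the signal belongs to $\Gc_{\lambda_2}(\tau,\mu)$, then moreover
\begin{equation}
\label{eq:decay}
\Vc(\xb(t))\le2\alpha\,\Vc(\xb(0))\,e^{-\gamma t},\qquad\gamma:=\frac{c\mu}{\alpha(1+C\tau)^2}.
\end{equation}
\item[$(b)$] Suppose that $\Lambda=+\infty$, and let $\rho,\nu\in\Pc_c(\R^d)$. Then $\rho\reach\nu$ if and only if $\supp\nu\subset\co\supp\rho$. In particular, for any $D>0$, neither bound in \eqref{eq:bounds} holds with a constant independent of $N$.
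\end{enumerate}
\end{thm}

For $(a)$, we replace the square by an exponential of the square, whose additional convexity absorbs the nonlinearity. Exponential test functions play a similar role for equations with quadratic growth, see e.g.\ \cite{Kobylanski2000}.

\begin{lem}[A strict Lyapunov inequality]
\label{lem:gauss}
Assume \eqref{eq:consts} and set $\lambda:=2L^2/c$. For $z\in\R^d$, let $F_z(x):=(e^{\lambda|x-z|^2}-1)/\lambda$. Whenever $|y-x|\le D$,
\[
\langle\nabla F_z(x),G(y-x)\rangle\le F_z(y)-F_z(x)-\frac c2|y-x|^2.
\]
\end{lem}

\begin{proof}
Set $r:=|y-x|$, $p:=\phi(r)$ and $u:=|y-z|^2-|x-z|^2$. Since $2\langle x-z,y-x\rangle=u-r^2$, we have
\[
\langle\nabla F_z(x),G(y-x)\rangle-F_z(y)+F_z(x)=e^{\lambda|x-z|^2}\Big(pu-\frac{e^{\lambda u}-1}\lambda-pr^2\Big).
\]
Maximising over $u\in\R$ and using $\log p\le p-1$, we find
\[
pu-\frac{e^{\lambda u}-1}\lambda\le\frac{p\log p-p+1}\lambda\le\frac{(p-1)^2}\lambda\le\frac c2r^2.
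\]
The claim follows because $p\ge c$ and the exponential prefactor is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Item $(a)$ is proved in the first two steps, and item $(b)$ in the third.

\paragraph*{Step 1 -- Arbitrary balanced signals}
Let $\Wc(\xb):=\inf_z\frac1N\sum_iF_z(x_i)$. For configurations of diameter at most $D$, we have $\Vc\le\Wc\le\alpha\Vc$. The first inequality follows from $F_z(x)\ge|x-z|^2$, and the second from the choice $z=\bar\xb$. Lemma~\ref{lem:gauss} and balance give $\frac{\mathrm d}{\mathrm dt}\frac1N\sum_iF_z(x_i)\le-c\,\Ec_t(\xb(t))$ for each $z$. Integrating and taking the infimum over $z$, we obtain
\begin{equation}
\label{eq:dissip}
\Wc(\xb(t'))+c\int_t^{t'}\Ec_s(\xb(s))\dd s\le\Wc(\xb(t))\qquad\text{for }t'\ge t.
\end{equation}
This yields the first bound in \eqref{eq:bounds}. By balance, $\sum_{i,j}a_{ij}(x_j-x_i)=0$, and so
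\[
\Big|\frac{\mathrm d}{\mathrm dt}\bar\xb(t)\Big|=\Big|\frac1{N^2}\sum_{i,j}a_{ij}\big(\phi(|x_i-x_j|)-1\big)(x_j-x_i)\Big|\le2L\,\Ec_t(\xb(t)).
\]
The second bound now follows from \eqref{eq:dissip}.

\paragraph*{Step 2 -- Persistent signals}
As is usual for persistently excited systems \cite{Anderson1977}, we compare the solution with its value at the start of a window. Set $\|\yb\|^2:=\frac1N\sum_i|y_i|^2$ and $I:=\int_t^{t+\tau}\Ec_s(\xb(s))\dd s$. Since $a_{ij}\le1$, we have $\Ec_s(\yb)\le\Vc(\yb)\le\|\yb\|^2$, and Jensen's inequality gives $\|\dot\xb(s)\|^2\le2C^2\Ec_s(\xb(s))$. By the Cauchy--Schwarz inequality,
\[
\int_t^{t+\tau}\Ec_s(\xb(s)-\xb(t))\dd s\le\int_t^{t+\tau}2C^2(s-t)I\dd s=C^2\tau^2I.
\]
Each $\Ec_s^{1/2}$ is a seminorm, so \eqref{eq:PE} and Minkowski's inequality yield
\[
\mu\tau\Vc(\xb(t))\le\int_t^{t+\tau}\Ec_s(\xb(t))\dd s\le(1+C\tau)^2I.
\]
Inserting this into \eqref{eq:dissip} gives $\Wc(\xb(t+\tau))\le(1-\gamma\tau)\Wc(\xb(t))$. By iteration and monotonicity, $\Wc(\xb(t))\le e^{\gamma\tau}e^{-\gamma t}\Wc(\xb(0))$. As $\gamma\tau\le C\tau/(1+C\tau)^2\le1/4$, estimate \eqref{eq:decay} follows.

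\paragraph*{Step 3 -- The case $\Lambda=+\infty$}
Let $F$ be $\phi$-convex with $\int F\dd\rho<+\infty$. Restrict $F$ to the line through two distinct points of $\dom F$. By Lemma~\ref{lem:local}, the regularisations of this restriction have zero derivative wherever they are smooth. The restriction is therefore constant on the interior of its domain, and by continuity on its whole domain. Thus $F$ is constant on $\dom F$.

By lower semicontinuity, $\dom F$ is then closed. It is convex and has full $\rho$-measure, so it contains $\co\supp\rho$. Hence \eqref{eq:order} holds for every $\nu$ supported in $\co\supp\rho$, and the stated equivalence follows from Theorem~\ref{thm:order} and Lemma~\ref{lem:ops}$(a)$.

Finally, take $|x-y|=D$ and $p\in(0,1/2)$. The measure $(1-p)\delta_x+p\delta_y$ has variance at most $pD^2$. It reaches $\frac12(\delta_x+\delta_y)$, whose variance is $D^2/4$ and whose barycentre lies at distance $(\frac12-p)D$ from the initial one. Using approximations supported on $\{x,y\}$ and letting $p\to0$ rules out both bounds in \eqref{eq:bounds}.
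\end{proof}

\end{document}
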